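# A Convexity Proof of Local Convergence for Multiplier Methods with Lipschitzian Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**—Izmailov and Kurennoy proved local convergence of the multiplier method (for large penalty parameters) and of the linearly constrained Lagrangian method for problems with locally Lipschitzian first derivatives, assuming the linear independence constraint qualification and the strong second-order sufficient condition. Both theorems are given an elementary proof under the same assumptions, including the uniqueness of the localized iterative sequence and all the convergence rates. Each subproblem is shown to be strongly convex on a suitable small set, and its solution is compared with one explicit trial point. No implicit function theorem, fixed point theorem, or regularity theory for generalized equations is needed for these two results.

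**Keywords:** mathematical programming problem, augmented Lagrangian, multiplier method, linearized constraints, Lipschitzian derivatives, strong convexity.

## 1. INTRODUCTION. THE TWO METHODS AND THEIR KNOWN ANALYSES

Let $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, and $g:\mathbb R^n\to\mathbb R^m$ be the data of the problem

$$f(x)\to\min,\qquad h(x)=0,\qquad g(x)\le 0. \tag{1.1}$$

We write $G=(h,g)$, $y=(\lambda,\mu)\in\mathbb R^l\times\mathbb R^m$, and $u=(x,y)$. The Lagrangian and its gradient in $x$ are

$$L(x,y)=f(x)+\langle y,G(x)\rangle,\qquad L_x(x,y)=f'(x)+G'(x)^{\mathrm T}y .$$

Norms are Euclidean, and $B(u,r)$ is the closed ball with center $u$ and radius $r$.

Fix a solution $\bar u=(\bar x,\bar y)$ of the Karush–Kuhn–Tucker (KKT) system

$$L_x(x,y)=0,\quad h(x)=0,\quad \mu\ge0,\quad g(x)\le0,\quad \langle\mu,g(x)\rangle=0 .$$

Let $I$ index the components of $G$ that vanish at $\bar x$. Let $J\subset I$ index the equality constraints and the strongly active inequality constraints, that is, those with $\bar\mu_i>0$. The assumptions are those of Izmailov and Kurennoy [1]:

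**(A1)** $f$ and $G$ have Lipschitzian first derivatives in a neighborhood of $\bar x$.

**(A2)** The rows of $G_I'(\bar x)$ are linearly independent.

**(A3)** $\langle H\xi,\xi\rangle>0$ for all $H\in\partial F(\bar x)$ and all $\xi\ne0$ with $G_J'(\bar x)\xi=0$. Here $F=L_x(\cdot,\bar y)$, and $\partial F$ is Clarke's generalized Jacobian [2].

Condition (A3) is the strong second-order sufficient condition. Strict complementarity, $I=J$, is not required.

The multiplier method [3, 4] uses the augmented Lagrangian

$$L_c(x,y)=f(x)+\frac1{2c}\|P(y+cG(x))\|^2,\qquad P(\lambda,\mu)=(\lambda,\max\{0,\mu\}),\quad c>0,$$

where the maximum is componentwise. A *step* of this method from $\tilde u=(\tilde x,\tilde y)$ with parameter $c$ is any pair $u=(x,y)$ such that

$$\frac{\partial L_c}{\partial x}(x,\tilde y)=0,\qquad y=P(\tilde y+cG(x)). \tag{1.2}$$

For twice continuously differentiable data, the classical analysis [5] applies the implicit function theorem under strict complementarity. The analyses in [6, 7] need only a second-order sufficient condition, and they combine quadratic growth of $L_c$ with error bounds. Rockafellar [8, 9] relates strong second-order sufficiency to local strong convexity of $L_c$ and treats the method as a proximal point algorithm for a local dual problem.

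The linearly constrained Lagrangian method [10] applies to the case $g(x)=-x$. Its *step* from $\tilde u$ with parameter $c\ge0$ is any $u=(x,\lambda,\mu)$ such that $x$ is a stationary point, with Lagrange multiplier $(\lambda-\tilde\lambda,\mu)$, of the problem

$$\psi(x):=f(x)+\langle\tilde\lambda,h(x)\rangle+\frac c2\|h(x)\|^2\to\min,\qquad \tilde h(x)=0,\quad x\ge0, \tag{1.3}$$

where $\tilde h(x)=h(\tilde x)+h'(\tilde x)(x-\tilde x)$. The twice differentiable case is treated in [11].

Subproblems may have distant stationary points. We therefore call a sequence $\{u^k\}$ *$\delta$-localized* if each $u^{k+1}$ is a step from $u^k$ and $\|u^{k+1}-u^k\|\le\delta$.

Theorems 2 and 3 of [1] state that, under (A1)–(A3), each method has a unique localized sequence from every starting point near $\bar u$, and that this sequence converges to $\bar u$. The rate is at least linear for the multiplier method with large penalty parameters, and quadratic for the second method with a fixed parameter. The proof in [1] has three ingredients:

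- an abstract Newtonian scheme for strongly metrically regular generalized equations;
- a nonsmooth version of Robinson's implicit function theorem [12], whose proof was completed and extended in [13];
- the fact [14] that (A2) and (A3) make every generalized linearization of the KKT system strongly regular.

The approach through abstract schemes is developed further, with weaker stability assumptions, in [15]. Equality-constrained problems with noncritical multipliers are treated in [16].

The proof below uses none of these three ingredients. Section 2 derives one inequality from (A1) and (A3). Sections 3 and 4 obtain the two theorems from it by minimizing a strongly convex function on a compact set. Section 5, which the earlier sections do not use, proves the abstract theorem of [1], so that all three results of that paper are covered.

Several of the ideas are classical. The compactness argument in Lemma 1 is that of the Finsler–Debreu lemma (see [5, 17]). Local strong convexity of $L_c$ is the theme of [8, 9], minimization over a small ball appears in [5–7], and the trial point in Section 3 is suggested by Powell's view of multipliers as shifts of the constraints [4]. The contribution here is to combine inequality (2.1), a ball of radius proportional to $1/c$, and this trial point. Together they give existence, uniqueness, and the rate without second derivatives or strict complementarity. I have not found this argument in the literature.

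## 2. A MONOTONICITY INEQUALITY FOR THE LAGRANGIAN

Only the following basic facts of nonsmooth analysis are needed [2, Propositions 2.6.2 and 2.6.5]. If $F$ is Lipschitzian near $\bar x$, then $\partial F(\bar x)$ is convex and compact, and $\partial F$ is upper semicontinuous at $\bar x$. Moreover, for $x^1,x^2$ near $\bar x$,

$$F(x^1)-F(x^2)=H(x^1-x^2)\quad\text{for some }H\in\operatorname{conv}\partial F([x^1,x^2]).$$

Given two points, we write $\Delta$ for the difference of the values at these points. For example, $\Delta x=x^1-x^2$ and $\Delta L_x=L_x(x^1,y^1)-L_x(x^2,y^2)$.

**Lemma 1.** *Under* (A1) *and* (A3), *there are $\gamma>0$ and $a\ge1$ such that, for all $u^1,u^2$ close enough to $\bar u$,*

$$\langle\Delta L_x,\Delta x\rangle\ \ge\ \gamma\|\Delta x\|^2+\langle\Delta y,\Delta G\rangle-a\|\Delta G_J\|^2. \tag{2.1}$$

**Proof.** Since $L_x(x,y)=F(x)+G'(x)^{\mathrm T}(y-\bar y)$, we have

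$$\begin{aligned}\langle\Delta L_x,\Delta x\rangle-\langle\Delta y,\Delta G\rangle=\langle\Delta F,\Delta x\rangle&+\langle y^1-\bar y,\,G'(x^1)\Delta x-\Delta G\rangle\\&-\langle y^2-\bar y,\,G'(x^2)\Delta x-\Delta G\rangle .\end{aligned}$$

By (A1), $G'(x^i)\Delta x-\Delta G=O(\|\Delta x\|^2)$. Hence the last two terms are $o(\|\Delta x\|^2)$ as $u^1,u^2\to\bar u$.

Suppose the lemma is false. Then, for every large $k$, some pair in $B(\bar u,1/k)$ violates (2.1) with $\gamma=1/k$ and $a=k$. For this pair $\Delta x\ne0$, since otherwise both sides vanish. Write $\Delta F=H_k\Delta x$ by the mean value formula above. Along a subsequence, $\Delta x/\|\Delta x\|\to\xi\ne0$ and $H_k\to H\in\partial F(\bar x)$. Dividing the violated inequality by $\|\Delta x\|^2$ gives

$$\langle H\xi,\xi\rangle+k\,\|G_J'(\bar x)\xi+o(1)\|^2\le o(1).$$

Thus $G_J'(\bar x)\xi=0$ and $\langle H\xi,\xi\rangle\le0$, contrary to (A3). ∎

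Assume (A1)–(A3) from now until the end of Section 4. Fix $\eta\in(0,1]$ so small that (A1) holds on a neighborhood of $B(\bar x,\eta)$, inequality (2.1) holds on $W=B(\bar u,\eta)$, and every $(x,y)\in W$ satisfies

$$G_i(x)\le-\eta\ \text{ for } i\notin I,\qquad \mu_i>0\ \text{ whenever }\bar\mu_i>0. \tag{2.2}$$

By (A2), we may also assume that $G_I'(x)$ has a right inverse $R(x)$ that is bounded on $B(\bar x,\eta)$. Since $\bar y_i=0$ for $i\notin I$, it follows that, for $x$ in this ball,

$$v+G'(x)^{\mathrm T}(y-\bar y)=0,\quad y_i=0\ \ (i\notin I)\quad\Longrightarrow\quad (y-\bar y)_I=-R(x)^{\mathrm T}v . \tag{2.3}$$

In this situation $y$ is determined by $x$ and $v$, and $\|y-\bar y\|=O(\|v\|)$.

We also record two standard observations.

**Lemma 2.** *Let $\varphi$ be differentiable near a nonempty convex compact set $X$, and let $\langle\Delta\varphi',\Delta x\rangle\ge\sigma\|\Delta x\|^2$ on $X$, where $\sigma>0$. Then exactly one $x\in X$ satisfies $\langle\varphi'(x),z-x\rangle\ge0$ for all $z\in X$. This point is the unique minimizer of $\varphi$ on $X$, and $\|x-z\|\le\|\varphi'(z)\|/\sigma$ for all $z\in X$.*

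**Proof.** A minimizer exists, and every minimizer has the stated property. For any $x$ with this property and any $z\in X$, we have $\sigma\|z-x\|^2\le\langle\varphi'(z),z-x\rangle$. This gives the estimate. If $z$ has the property too, the right-hand side is nonpositive, so $z=x$. ∎

**Lemma 3.** *Let $r,\varepsilon>0$ and $\theta\in[0,1)$. Suppose that, for every $\tilde u\in B(\bar u,\varepsilon)$ and every admissible parameter, a method has exactly one step $u$ in $B(\bar u,r)$, and that $\|u-\bar u\|\le\theta\|\tilde u-\bar u\|$. Put $\varepsilon_0=\min\{\varepsilon,r/3\}$ and $\delta=2\varepsilon_0$. Then every $u^0\in B(\bar u,\varepsilon_0)$ and every sequence of admissible parameters generate exactly one $\delta$-localized sequence. It consists of these steps and converges to $\bar u$.*

**Proof.** If $\tilde u\in B(\bar u,\varepsilon_0)$, then $u\in B(\bar u,\varepsilon_0)\subset B(\tilde u,\delta)\subset B(\bar u,r)$. So $u$ is the only step in $B(\tilde u,\delta)$, and induction applies. ∎

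## 3. CONVERGENCE OF THE MULTIPLIER METHOD

Take $c\ge a$ and $\tilde y$ with $e:=\|\tilde y-\bar y\|\le\eta/2$. We show that, for small $e$, exactly one step lies in $W$ and that its distance from $\bar u$ is $O(e/c)$. In this section, the constants in $O(\cdot)$ and the smallness required of $e$ do not depend on $c$ or $\tilde y$. Put

$$\varphi(x)=L_c(x,\tilde y),\qquad y(x)=P(\tilde y+cG(x)).$$

Then $\varphi'(x)=L_x(x,y(x))$, and the steps (1.2) are the pairs $(x,y(x))$ with $\varphi'(x)=0$.

*Uniqueness.* Let $S=\{x\mid (x,y(x))\in W\}$. Each $y_i(x)$ is a nondecreasing function of $G_i(x)$. On $S$, (2.2) gives $y_J(x)=\tilde y_J+cG_J(x)$. Hence $\langle\Delta y,\Delta G\rangle\ge c\|\Delta G_J\|^2$ for any two points of $S$, and (2.1) yields

$$\langle\Delta\varphi',\Delta x\rangle\ge\gamma\|\Delta x\|^2\quad\text{on }S. \tag{3.1}$$

In particular, at most one step lies in $W$.

*Existence.* Let $\ell\ge1$ be a Lipschitz constant of $G$ on $B(\bar x,\eta)$, and let

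$$X=B\Big(\bar x,\frac{\eta}{4\ell c}\Big).$$

The mapping $P$ is nonexpansive, and $\bar y=P(\bar y+cG(\bar x))$. So, for $x\in X$,

$$\|x-\bar x\|\le\eta/4,\qquad \|y(x)-\bar y\|\le e+c\ell\|x-\bar x\|\le3\eta/4 .$$

Thus $X\subset S$, and Lemma 2 applies on $X$. Moreover, $y_i(x)=0$ for $x\in X$ and $i\notin I$, because $\tilde y_i+cG_i(x)\le e-c\eta<0$.

Now take the trial point

$$\hat x=\bar x+\frac1c\,R(\bar x)(\bar y-\tilde y)_I .$$

Since $\|\hat x-\bar x\|=O(e/c)$, it lies in $X$ for small $e$. By (A1) and $G_I(\bar x)=0$,

$$\tilde y_I+cG_I(\hat x)=\bar y_I+O(c\|\hat x-\bar x\|^2)=\bar y_I+O(e^2/c).$$

Applying $P$ componentwise, we get $\|y(\hat x)-\bar y\|=O(e/c)$. The mapping $L_x$ is Lipschitzian on $W$ and vanishes at $\bar u$, so $\varphi'(\hat x)=O(e/c)$. By Lemma 2, the minimizer $x$ of $\varphi$ on $X$ satisfies

$$\|x-\bar x\|\le\|\hat x-\bar x\|+\|\varphi'(\hat x)\|/\gamma=O(e/c).$$

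For small $e$, the point $x$ is therefore interior to $X$. Hence $\varphi'(x)=0$, and $u=(x,y(x))$ is a step lying in $W$.

*Rate.* The equality $\varphi'(x)=0$ reads $F(x)+G'(x)^{\mathrm T}(y(x)-\bar y)=0$, and $F(x)=O(\|x-\bar x\|)$. By (2.3), $\|y(x)-\bar y\|=O(e/c)$. Thus $\|u-\bar u\|\le Me/c$ for some constant $M$.

Lemma 3, applied with $r=\eta$, $\theta=1/2$, and parameters $c\ge\bar c:=\max\{a,2M\}$, completes the proof of the following statement, which contains [1, Theorem 2].

**Theorem 1.** *Let a solution $\bar u$ of the KKT system of* (1.1) *satisfy* (A1)–(A3). *There are $\bar c,\delta,\varepsilon_0,M>0$ such that, for any $u^0\in B(\bar u,\varepsilon_0)$ and any parameters $c_k\ge\bar c$, the multiplier method has exactly one $\delta$-localized sequence $\{u^k\}$. Each $x^{k+1}$ is a strict local minimizer of $L_{c_k}(\cdot,y^k)$, and*

$$\|u^{k+1}-\bar u\|\le\frac{M}{c_k}\|y^k-\bar y\|\le\frac12\|u^k-\bar u\|,\qquad k=0,1,\dots$$

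*Hence $u^k\to\bar u$ linearly. The rate is superlinear when $c_k\to\infty$, and quadratic when $1/c_k=O(\|u^k-\bar u\|)$.*

The radius of $X$ has to shrink with $c$. For $f(x)=x_2^2$, $h(x)=x_1+x_2^2$, and $\bar u=0$, the second derivative of $L_c(\cdot,0)$ in $x_2$ at $(x_1,0)$ is $2+2cx_1$, which is negative for $x_1<-1/c$. This also explains the trial point. In general $\varphi'(\bar x)$ is of order $e$, which is too large for a ball of this size, whereas $\varphi'(\hat x)=O(e/c)$.

## 4. CONVERGENCE OF THE LINEARLY CONSTRAINED LAGRANGIAN METHOD

Let $g(x)=-x$, and fix $c\ge0$. Constants may now depend on $c$, but not on $\tilde u$. Put

$$A=\{i\mid\bar x_i=0\},\qquad A_+=\{i\mid\bar\mu_i>0\},\qquad e=\|\tilde u-\bar u\|,$$

and let $e\le r$, where $r\in(0,\eta]$ is chosen below. We show that, for small $e$, exactly one step lies in $B(\bar u,r)$ and that its distance from $\bar u$ is $O(e^2)$.

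With $\psi$ and $\tilde h$ as in (1.3), define

$$\varphi(x)=\psi(x)+\langle\bar\lambda-\tilde\lambda,\tilde h(x)\rangle-\langle\bar\mu,x\rangle .$$

The steps are then the solutions of the system

$$\varphi'(x)+G'(\tilde x)^{\mathrm T}(y-\bar y)=0,\quad \tilde h(x)=0,\quad x\ge0,\quad\mu\ge0,\quad\langle\mu,x\rangle=0. \tag{4.1}$$

Setting $y(x)=(\tilde\lambda+ch(x),\bar\mu)$, we have

$$\varphi'(x)=L_x(x,y(x))+h'(\tilde x)^{\mathrm T}(\bar\lambda-\tilde\lambda).$$

In particular, $\varphi'(\bar x)=(h'(\bar x)-h'(\tilde x))^{\mathrm T}(\tilde\lambda-\bar\lambda)=O(e^2)$. By (A1),

$$\varphi'(x)=O(e^2+\|x-\bar x\|)\quad\text{on }B(\bar x,\eta). \tag{4.2}$$

Let

$$D=\{x\ge0\mid\tilde h(x)=0,\ x_{A_+}=0\},\qquad X=D\cap B(\bar x,r).$$

For small $r$, we have $(x,y(x))\in W$ for all $x\in X$. For any two points of $X$,

$$\langle\Delta y,\Delta G\rangle=c\|\Delta h\|^2\ge0,\qquad \|\Delta G_J\|=\|\Delta h-h'(\tilde x)\Delta x\|=O(r\|\Delta x\|).$$

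By (2.1), we can therefore fix $r$, independently of $\tilde u$, so that

$$\langle\Delta\varphi',\Delta x\rangle\ge\frac\gamma2\|\Delta x\|^2\quad\text{on }X .$$

*Uniqueness.* Let $u\in B(\bar u,r)$ solve (4.1). By (2.2), $\mu_{A_+}>0$, so $x\in X$. For every $z\in X$,

$$\langle\varphi'(x),z-x\rangle=\langle\mu-\bar\mu,z-x\rangle=\langle\mu,z\rangle\ge0 .$$

Lemma 2 thus determines $x$. For $i\notin A$, (2.2) gives $x_i>0$ and hence $\mu_i=0$. Then (2.3) determines $y$.

*Existence and rate.* Take the trial point

$$\hat x=\bar x-R(\tilde x)\begin{pmatrix}\tilde h(\bar x)\\0\end{pmatrix}.$$

It satisfies $\tilde h(\hat x)=0$ and $\hat x_A=0$. Since $\tilde h(\bar x)=O(e^2)$, we have $\|\hat x-\bar x\|=O(e^2)$. Hence $\hat x\in X$ for small $e$. By Lemma 2 and (4.2), the minimizer $x$ of $\varphi$ on $X$ satisfies $\|x-\bar x\|=O(e^2)$.

For small $e$, the point $x$ is therefore a local minimizer on the polyhedron $D$. The KKT conditions for linear constraints provide $y$ satisfying (4.1), except possibly for the sign of $\mu_{A_+}$. Again $\mu_i=0$ for $i\notin A$, so (2.3) and (4.2) give $\|y-\bar y\|=O(e^2)$. For small $e$ we thus have $u\in B(\bar u,r)$, and $\mu_{A_+}>0$ by (2.2). So $u$ is a step, and $\|u-\bar u\|\le Me^2\le e/2$ for some constant $M$ and all small $e$.

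Lemma 3 completes the proof of the next statement, which contains [1, Theorem 3].

**Theorem 2.** *Let $g(x)=-x$, and let a solution $\bar u$ of the KKT system of* (1.1) *satisfy* (A1)–(A3). *For each fixed $c\ge0$, there are $\delta,\varepsilon_0,M>0$ such that, for any $u^0\in B(\bar u,\varepsilon_0)$, the linearly constrained Lagrangian method has exactly one $\delta$-localized sequence $\{u^k\}$. It converges to $\bar u$, and*

$$\|u^{k+1}-\bar u\|\le M\|u^k-\bar u\|^2,\qquad k=0,1,\dots$$

## 5. THE ABSTRACT SCHEME

For completeness, we also prove [1, Theorem 1]. The argument is the usual contraction argument for perturbed strongly regular inclusions (see [18]), and no novelty is claimed for it.

Let $\Phi:\mathbb R^\nu\to\mathbb R^\nu$, let $N$ be a set-valued mapping from $\mathbb R^\nu$ to $\mathbb R^\nu$, and let $\mathcal A:\Pi\times\mathbb R^\nu\times\mathbb R^\nu\to\mathbb R^\nu$, where $\Pi$ is any set. A step from $\tilde u$ with parameter $\pi\in\Pi$ now means a solution $u$ of $\mathcal A(\pi,\tilde u,u)+N(u)\ni0$.

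**Theorem 3.** *Let $\Phi(\bar u)+N(\bar u)\ni0$, and suppose the following.*

(1) *There are neighborhoods $V$ of $\bar u$ and $Z$ of $0$ such that, for each $z\in Z$, the inclusion $\Phi(u)+N(u)\ni z$ has exactly one solution $s(z)$ in $V$. The mapping $s$ is Lipschitzian on $Z$ with constant $\rho>0$.*

(2) *There are $\bar\varepsilon>0$, $q<1/2$, and a function $\omega\ge0$ such that, for all $\pi\in\Pi$ and $\tilde u,u^1,u^2\in B(\bar u,\bar\varepsilon)$, the mapping $E=\Phi-\mathcal A(\pi,\tilde u,\cdot)$ satisfies*

$$E(\tilde u)=0,\qquad\|E(u^1)-E(u^2)\|\le\omega(\pi,\tilde u,u^1,u^2)\|u^1-u^2\|,\qquad\rho\,\omega(\pi,\tilde u,u^1,u^2)\le q .$$

*Then there are $\delta,\varepsilon_0>0$ such that any $u^0\in B(\bar u,\varepsilon_0)$ and any $\{\pi^k\}\subset\Pi$ generate exactly one $\delta$-localized sequence. With $\omega_k=\omega(\pi^k,u^k,u^k,u^{k+1})$, it satisfies*

$$\|u^{k+1}-\bar u\|\le\frac{\rho\omega_k}{1-\rho\omega_k}\|u^k-\bar u\|\le\frac q{1-q}\|u^k-\bar u\| .$$

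*Hence $u^k\to\bar u$ linearly. The rate is superlinear when $\omega_k\to0$, and quadratic when $\omega_k=O(\|u^k-\bar u\|)$.*

**Proof.** Choose $r\in(0,\bar\varepsilon]$ with $U:=B(\bar u,r)\subset V$ and $B(0,r/\rho)\subset Z$. Fix $\pi\in\Pi$ and $\tilde u\in U$. For $u\in U$,

$$\rho\|E(u)\|\le q\|u-\tilde u\|\le r .$$

Since $s(0)=\bar u$, the mapping $s\circ E$ sends $U$ into itself, and it is a contraction with constant $q$. A point $u\in U$ is a step if and only if $\Phi(u)+N(u)\ni E(u)$, that is, $u=s(E(u))$. By Banach's fixed point theorem, $U$ contains exactly one step $u$, and

$$\|u-\bar u\|\le\rho\|E(u)\|\le\rho\,\omega(\pi,\tilde u,\tilde u,u)\big(\|u-\bar u\|+\|\tilde u-\bar u\|\big).$$

Rearranging gives the asserted estimate, and Lemma 3 applies with $\theta=q/(1-q)<1$. ∎

We conclude by noting how the assumptions are used in Theorems 1 and 2. The second-order condition enters only through (2.1). Linear independence enters only through the right inverse $R$, which constructs the trial points and recovers the multipliers. Both proofs rely on the strong form of the second-order condition and on linear independence, so they do not replace the analyses in [6, 7, 11, 15, 16], which address weaker regularity assumptions.
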